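# Extremal Behaviour in Random Contract Negotiation: Gaussian $k$-Additive Utilities, $k\ge3$

Claude

*Autonomous unpublished manuscript*

## Abstract

Dunne (2005) constructed utility functions under which a reallocation of $m$ resources can be achieved by individually rational one-resource deals, but only by exponentially many. He asked what happens for natural or random utilities, particularly with more than two agents. We show that long paths persist. Fix $k\ge3$, and give each of $n\le m$ agents a $k$-additive utility function with independent standard Gaussian coefficients. The following hold with probability tending to one.

If $k\ge4$ and $n\ge\sqrt{m\log m}$, there is an initial allocation from which *every* maximal sequence of rational one-resource deals has length $\exp(\Omega(\sqrt{m\log m}))$. This is optimal up to the constant in the exponent. For $k=3$ and $n\ge m^{1/2+\delta}$, with $0<\delta\le1/10$ fixed, we obtain length at least $\exp(m^{1/2-\delta})$. For every $k\ge3$, five agents already suffice for a reallocation whose only realisation by such deals has length $m^{\Omega(\log m/\log\log m)}$. In all of these results the allocations depend on the utilities drawn.

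## 1. Introduction

In contract-net negotiation, agents improve an allocation through small deals, each accepted only if it is immediately profitable. Sandholm (1998) showed that some desirable reallocations cannot be achieved in this way. Dunne (2005) showed that an achievable reallocation of $m$ resources may need $\Omega(2^m)$ deals.

Dunne's utility functions are built around a snake-in-the-box code, and he regarded them as artificial. He suggested two ways in which the bound might be escaped: restricting utilities to a natural class, and drawing them at random. For the second he identified an obstacle that appears beyond two agents. There are no allocative externalities: an agent is indifferent to how the others divide what it does not hold.

We take both steps at once. The class is that of $k$-additive functions, a standard succinct language for preferences over bundles (Chevaleyre et al., 2008). The distribution treats all agents and all resources alike.

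**Definition 1** *The* random $k$-additive setting *has agents $A_1,\dots,A_n$, a set $\mathcal R$ of $m$ resources, and utility functions*
$$u_i(S)=\sum_{T\subseteq S,\ 1\le|T|\le k}c_{i,T},$$
*where the $c_{i,T}$ are independent standard Gaussians. An* allocation *is a partition $P=\langle P_1,\dots,P_n\rangle$ of $\mathcal R$. Its* welfare *is $\sigma_u(P)=\sum_iu_i(P_i)$.*

One would expect so much independent noise to destroy long paths. In the Sherrington–Kirkpatrick spin glass, a close relative of the case $n=k=2$, all improving paths have polynomial length with high probability (Angel et al., 2017). We show that for fixed $k\ge3$ and $5\le n\le m$ the expectation is wrong. With high probability:

a. If $k\ge4$ and $n\ge\sqrt{m\log m}$, some initial allocation forces negotiation to last for $\exp(\Omega(\sqrt{m\log m}))$ deals, however the deals are chosen. A slightly weaker statement holds for $k=3$ (Theorem 1).

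b. No rational path is longer than $\exp(O(\sqrt{m\log n}))$ (Theorem 2).

c. For every $n\ge5$, some achievable reallocation needs superpolynomially many deals (Theorem 3).

The proofs exploit the absence of externalities. By choosing which resources an agent keeps permanently, we can adjust its valuation of a few others very precisely. Agents adjusted in this way can be connected, because each is unaffected by the trades in which it takes no part.

### 1.1 Preliminary Definitions

**Definition 2** *A* deal *is a pair $\langle P,Q\rangle$ of distinct allocations, and its* gain *is $\sigma_u(Q)-\sigma_u(P)$. It is* individually rational *(IR) if the gain is positive, and an* $O$-contract *if exactly one resource changes hands. A* rational path *is a sequence of allocations in which consecutive members form IR $O$-contracts. Its* length *is the number of these deals. It is* maximal *if no IR $O$-contract starts from its last allocation.*

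Following Dunne, $L^{\max}$ denotes the maximum, over deals realisable by a rational path, of the length of a shortest such path.

Throughout, $k$ and $\delta$ are fixed, $m$ is large, and unmarked logarithms are natural. "Whp" means with probability $1-o(1)$ as $m\to\infty$. For $n\le m$, whp all $|c_{i,T}|\le\log m$. Adding $m^k|S|$ to every $u_i(S)$ then makes all utilities monotone and changes no gain, so our results apply to this monotone variant too.

The *coefficients* of a set function $f$ are the numbers $\hat f(T)$ with $f(S)=\sum_{T\subseteq S}\hat f(T)$. For disjoint $X$ and $S$,
$$u_i(X\cup S)-u_i(X)=\sum_{\substack{T\subseteq S\\1\le|T|\le k}}Z_{i,T}(X),\qquad Z_{i,T}(X)=\sum_{\substack{U\subseteq X\\|U|\le k-|T|}}c_{i,T\cup U}.\tag{1}$$
We call the resources that will move *tokens*, and a permanently held set $X$ *ballast*. By (1), ballast influences the coefficient of every token set of size less than $k$.

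**Lemma 1** *Let $Z,Z'$ be jointly Gaussian vectors, each standard in $\mathbb R^d$, whose cross-covariance matrix $K$ has operator norm at most $1/2$. If $y^{\top}Ky'\le\psi$ for all $y\in B$ and $y'\in B'$, then*
$$\Pr[Z\in B,\ Z'\in B']\le e^{\|K\|_F^2+\psi}\,\Pr[Z\in B]\Pr[Z'\in B'].$$

*Proof.* The joint covariance matrix $\Sigma$ has $\det\Sigma=\det(I-K^\top K)\ge e^{-2\|K\|_F^2}$. Since $\Sigma^{-1}\succeq2I-\Sigma$, the quadratic form of $\Sigma^{-1}$ at $(y,y')$ is at least $|y|^2+|y'|^2-2y^\top Ky'$. The inequality therefore holds pointwise for the densities. □

## 2. Bounds on Path Length – Many Agents

### 2.1 Overview

**Theorem 1** *In each case below, whp there are allocations $P,Q$ such that every maximal rational path from $P$ ends at $Q$ and has length at least $g(m)$. In particular $L^{\max}\ge g(m)$.*

*a. $k\ge4$, $\ \sqrt{m\log m}\le n\le m$, and $g(m)=\exp(c_k\sqrt{m\log m})$ for a constant $c_k>0$.*

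*b. $k=3$, $\ 0<\delta\le1/10$, $\ m^{1/2+\delta}\le n\le m$, and $g(m)=\exp(m^{1/2-\delta})$.*

We first design a slow deterministic system, a gear train, in which no agent holds more than two tokens. We then find ballast that makes the random agents imitate it. The ballast must also bind every resource so strongly that no other deal is rational.

### 2.2 A Gear Train

In a *token system*, agent $i$ is eligible for a set $D_i$ of tokens and has a utility $f_i$ on the subsets of $D_i$. A *state* gives each token to an eligible agent. A *move* passes one token to another eligible agent.

**Lemma 2** *Let $N\ge2$ and $\Lambda=2^{N+7}$. There is a token system with $5N$ agents, at most $8N$ tokens, and states $P^*,Q^*$ such that:*

*a. $|D_i|\le8$. The coefficients of $f_i$ are integers of absolute value at most $22\Lambda$, and vanish on sets of size three or more.*

*b. Call a state* reachable *if it arises from $P^*$ by moves of positive gain. In a reachable state each agent holds at most two tokens, every move has gain $1$ or negative gain, and a move giving an agent a third token has gain at most $-2\Lambda$.*

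*c. Every maximal sequence of moves of positive gain from $P^*$ ends at $Q^*$ and has length at least $2^N$.*

*Proof.* There are $N$ agents called *wheels*. Each has its own tokens $x_j,x'_j,y_j,y'_j$ for $j=1,2$. A token is held either by its wheel (value 1) or by an agent called its *post* (value 0).

For $1\le i<N$ and each $j$, the tokens $x_j,x'_j$ of wheel $i+1$ and $y_j,y'_j$ of wheel $i$ form a *link*. In a link, $x$ and $y$ share a post, as do $x'$ and $y'$. The four $x$-tokens of wheel 1 have private posts with utility zero.

Give the tokens of wheel $i$ the penalties $\pi(y_j)=1+6(2^i-1)$ and $\pi(y'_j)=1$. Tokens sharing a post have equal penalties, and those with private posts have penalty 0. A shared post has utility $-\pi$ if its two tokens disagree in value, and 0 otherwise. We call $x$ and $y'$ *leaders*, and $y$ and $x'$ *followers*.

A wheel turns cyclically through the following positions, where $(y,y')$ is either $(y_1,y'_1)$ or $(y_2,y'_2)$.

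| position | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| holding | $x_2'$ | $x_2'y$ | $y$ | $yy'$ | $y'$ | $y'x_1$ | $x_1$ | $x_1x_1'$ | $x_1'$ | $x_1'x_2$ | $x_2$ | $x_2x_2'$ |
| next to move | $y$ | $x_2'$ | $y'$ | $y$ | $x_1$ | $y'$ | $x_1'$ | $x_1$ | $x_2$ | $x_1'$ | $x_2'$ | $x_2$ |

Its utility is 0 at position 0. A forward step adds $1+\pi$ if a leader moves and $1-\pi$ if a follower moves. This is consistent, since a revolution of wheel $i$ adds
$$12-12(2^i-1)+24(2^{i-1}-1)=0.$$
All these utilities and penalties are at most $\Lambda$ in absolute value. Give the empty set and all unlisted pairs utility $-10\Lambda$, and let the coefficients of larger sets be zero. Finally, delete the $y$-tokens of wheel $N$. This leaves $5N$ agents, and (a) holds.

A triple has utility at most $3\Lambda+3\Lambda-10\Lambda$. So a move from a listed holding to an unlisted one has gain at most $-2\Lambda$. The remaining moves turn a wheel forwards or backwards. For tokens with private posts their gains are $1$ and $-1$ respectively. For the other tokens the gains are as follows.

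| move | creates a disagreement | removes a disagreement |
|---|---|---|
| leader, forwards | $1$ | $1+2\pi$ (∗) |
| follower, forwards | $1-2\pi$ | $1$ |
| leader, backwards | $-1-2\pi$ | $-1$ |
| follower, backwards | $-1$ | $-1+2\pi$ (∗) |

In $P^*$, wheel $N$ is at position 6 and the others are at position 0. We claim that the word $(x,y,y',x')$ of each link stays on the cycle
$$0000\to1000\to1100\to1110\to1111\to0111\to0011\to0001\to0000\tag{2}$$
and only advances along it. All words lie on (2) in $P^*$.

By the first table, an unprimed token moves forwards only when it equals its primed companion, and a primed token only when the two differ. For backward moves these conditions are exchanged. On (2), $x\ne y$ implies $x\ne x'$ and $y=y'$, so $x$ cannot move forwards and $y$ cannot move backwards. Likewise $y'\ne x'$ implies $y=y'$ and $x\ne x'$, so $y'$ cannot move forwards and $x'$ cannot move backwards. Hence the starred cases never arise. Each remaining move of positive gain has gain 1 and advances (2). This proves the claim and (b).

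Consider a reachable state with no move of positive gain. Leaders are never blocked, so all positions lie in $\{0,1,3,6,9,10\}$, and wheel 1 is at 0 or 3.

- If a wheel is blocked at 1 or 9, the link concerned has $x=0$ and $y'=x'=1$. The wheel below is then at 3 and can release $y$. So positions 1 and 9 do not occur.
- If a wheel is blocked at 3, its link has $x=y=y'=1$. The wheel above is then at 6 or 10 and can take $x'$. So position 3 does not occur.
- The lowest wheel at 6 or 10 would have below it a wheel at 0, which could take $y$.

Thus every wheel is at 0. Call this state $Q^*$.

On the way to $Q^*$, wheel $N$ takes an $x'$-token twice. By (2), each taking of an $x'$-token requires a new revolution of the wheel below, in which that wheel takes an $x'$-token twice. So wheel 1 makes at least $2^N$ moves. □

### 2.3 Finding the Gear Train in a Random Setting

In case (a) put $a=\lceil\sqrt{m\log m}\rceil$ and $\beta=1/5$. In case (b) put $a=\lceil m^{1/2+\delta}\rceil$ and $\beta=\delta$. Let $N=\lfloor c\,(m/a)\log m\rfloor$, where $c\le1/5$ is a small positive constant chosen below. Then $5N\le a\le n$.

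Identify the agents of Lemma 2 with $A_1,\dots,A_{5N}$ and its tokens with fixed resources. Put $D_i=\emptyset$ for $i>5N$. Let $m'$ be the number of other resources and $q=\lfloor m'/a\rfloor$. Fix sizes $q_1,\dots,q_a\in\{q,q+1\}$ with sum $m'$. A *ballast partition* is a partition $\mathbf X=\langle X_1,\dots,X_a\rangle$ of those resources with $|X_i|=q_i$. For $i>a$ put $X_i=\emptyset$. Set
$$z=\sqrt{2\log(ma)}+2,\quad M=\binom{q-1}{k-1},\quad\Gamma=z\sqrt M,\quad\lambda=\frac{z\,(q+2)^{(k-3)/2}}{\Lambda}.$$
In both cases
$$\frac{z^2}{2k}\le(1-\beta)\log a,\qquad q\ge m^{0.39},\qquad q^2=o(m),\qquad a\log m=o(q^2).\tag{3}$$
For the first inequality, note that $\log(ma)/\log a$ tends to $3$ in case (a) and to $3-4\delta/(1+2\delta)$ in case (b).

For $r\in X$, let $Y_{i,r}(X)$ be the sum of $c_{i,T}$ over the $k$-sets $T\subseteq X$ that contain $r$. Let $E_i(X)$ be the event that both of the following hold.

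E1. $\Gamma\le Y_{i,r}(X)\le\Gamma+\sqrt M$ for all $r\in X$.

E2. For $T\subseteq D_i$, the value $Z_{i,T}(X)$ is within $\lambda/10$ of $\Gamma+\lambda\hat f_i(T)$ if $|T|=1$, and of $\lambda\hat f_i(T)$ if $|T|=2$.

Put $E(\mathbf X)=\bigcap_{i\le a}E_i(X_i)$. For each agent, E2 concerns at most 36 variables. These are independent of each other and of those in E1, and their prescribed values are $O(z)$ standard deviations from zero.

**Lemma 3** *Fix $\mathbf X$ and condition on $E(\mathbf X)$. Whp, from every allocation formed by $\mathbf X$ and a reachable state, the IR $O$-contracts are exactly the moves of positive gain in the token system.*

*Proof.* We first show that whp the following hold for all $i$ and all $S\subseteq D_i$.

(i) *Each $r\notin X_i\cup D_i$ adds less than $\Gamma-\sqrt M$ to $u_i(X_i\cup S)$.* This marginal value is independent of $E(\mathbf X)$. For $i\le a$ its variance is $(1+O(1/q))M$, so each of the $O(ma)$ conditions fails with probability $o(1/(ma))$. For $i>a$ its variance is 1, and a union bound is immediate.

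(ii) *Each $r\in X_i$ has marginal value at least $\Gamma-\sqrt M$ in $X_i\cup S$.* This value differs from $Y_{i,r}$ by a sum of $O(q^{k-2})$ coefficients, none of which occurs in E1. Given the variables in E2, the sum is Gaussian with mean $O(zq^{(k-2)/2})$ and variance $O(q^{k-2})$. It exceeds $\sqrt M$ in absolute value with probability $e^{-\Omega(q)}$.

(iii) *$Z_{i,T}(X_i)\le\lambda\Lambda$ for every triple $T\subseteq D_i$.* These $O(N)$ variables are independent of $E(\mathbf X)$ and have variance at most $(q+2)^{k-3}$. Each condition fails with probability at most $e^{-z^2/2}\le1/(ma)$.

By E2, a token has marginal value $\Gamma+O(\lambda\Lambda)\ge\Gamma-\sqrt M$ to its holder. By (i) and (ii), no IR $O$-contract moves ballast or gives a token to an ineligible agent.

For a move of the token system, the two terms $\Gamma$ cancel. By (1), the true gain is within $\lambda/2$ of $\lambda$ times the gain in the token system, apart from an extra term $Z_{i,T}$ when the receiver obtains a triple $T$. By Lemma 2(b) and (iii), the two gains have the same sign. □

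**Lemma 4** *Let $W$ be the number of ballast partitions for which $E(\mathbf X)$ holds. If $c$ is small enough, $\mathbb E W^2\le(1+o(1))(\mathbb EW)^2$.*

*Proof.* Fix an agent $i$, and let $X,X'$ be $q_i$-sets with $|X\cap X'|=j$. Put
$$R_i(j)=\Pr[E_i(X)\cap E_i(X')]\,/\,\Pr[E_i(X)]^2.$$
Let $M_i=\binom{q_i-1}{k-1}$ and $\kappa=(k-1)/(q_i-1)$. With $J$ the all-ones matrix, the variables $Y_{i,r}(X)/\sqrt{M_i}$ have covariance matrix
$$\Sigma=(1-\kappa)I+\kappa J,\qquad\text{where}\quad\Sigma^{-1}=\frac{I-(\kappa/k)J}{1-\kappa},\quad\Sigma\mathbf 1=k\mathbf 1.$$
Let $\gamma>0$ be a small constant. The implied constants below do not depend on $\gamma$ or $c$.

*Small overlaps, $j\le\gamma q$.* Each variable in E1 and E2 is the inner product of $(c_{i,T})_T$ with a 0–1 vector. So $E_i(X)$ depends only on the orthogonal projection $y$ of $(c_{i,T})_T$ onto the span of these vectors. We apply Lemma 1 to the projections for $X$ and $X'$, written in orthonormal bases.

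In the matrix of correlations between the variables for $X$ and those for $X'$, at most $j+36$ rows are non-zero. A row or column for $Y_{i,r}$ sums to at most $k\binom{j-1}{k-1}/M_i\le kj/q$. One for $Z_{i,T}$ has a single non-zero entry, at most $(j+1)/q$. Each of the two families has a correlation matrix with least eigenvalue at least $1/2$. Hence
$$\|K\|\le2k(j+1)/q\le1/2,\qquad\|K\|_F^2=O((j+1)^3/q^2).$$

On $E_i(X)$, every coordinate of $y$ is $O(zq^{-(k-1)/2})$. For $k$-subsets of $X$ this follows from E1, since the rows of $\Sigma^{-1}$ have bounded $\ell_1$-norm. The other non-zero coordinates equal $Z_{i,T}/\operatorname{Var}Z_{i,T}$, which is $O(\Gamma/q^{k-1})$ or $O(\lambda\Lambda/q^{k-2})$. Also $y$ is supported on subsets of $X\cup D_i$, so it shares $O((j+1)^k)$ coordinates with the projection for $X'$. Their inner product is therefore $O(z^2(j+1)^k/q^{k-1})$. Lemma 1 gives, for some constant $C$,
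$$R_i(j)\le\exp\big(C(j+1)^3q^{-2}\log m\big).\tag{4}$$

*Large overlaps, $j>\gamma q$.* Let $H=q_i\Gamma^2/(2kM_i)$, so that $H\le q_iz^2/(2k)$. Since $\Sigma^{-1}\mathbf 1=\mathbf 1/k$, the quadratic form of $\Sigma^{-1}$ is $2H+O(qz)$ on the box prescribed by E1. Also $\det\Sigma\le1$, the box has sides of length at least $1/2$, and E2 has probability $e^{-O(N)}$. Thus
$$\Pr[E_i(X)]\ge e^{-H-O(qz+N)}.$$

On E1, the sum $\sum_rY_{i,r}(X)$ is at least $\sqrt{2H}$ standard deviations. The sums for $X$ and $X'$ have correlation $\rho=\binom jk/\binom{q_i}k\le(j/q_i)^2$. By the Gaussian tail bound for their total, both are this large with probability at most $e^{-2H/(1+\rho)}$. As $2\rho/(1+\rho)\le j/q_i$, (3) gives
$$R_i(j)\le a^{(1-\beta)j}e^{O(qz+N)}.\tag{5}$$

*Summation.* Write the right sides of (4) and (5) as $1+\eta_j$, with $\eta_j\ge0$. Different agents are independent, so $\mathbb EW^2/(\mathbb EW)^2$ is the average of $\prod_iR_i(|X_i\cap X'_i|)$ over a uniformly random $\mathbf X'$.

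Any $t$ given resources lie in prescribed parts of $\mathbf X'$ with probability at most $(e(q+1)/m')^t$, because $m'(m'-1)\cdots(m'-t+1)\ge(m'/e)^t$. Expanding the product therefore gives
$$\frac{\mathbb EW^2}{(\mathbb EW)^2}\le\Big(1+\sum_j\eta_jw_j\Big)^a,\qquad w_j=\binom{q+1}j\Big(\frac{e(q+1)}{m'}\Big)^j.$$
We have $w_j\le1/j!$ by (3), and also $w_j\le2^{q+1}(3/a)^j$.

- For $j\le\sqrt q$, the exponent in (4) is at most 1. These terms sum to $O(q^{-2}\log m)$.
- For $\sqrt q<j\le\gamma q$, we have $\eta_j\le m^{8C\gamma^2j}$ and $w_j\le m^{-j/6}$. Choose $\gamma$ with $8C\gamma^2\le1/12$. Each term is then at most $m^{-\sqrt q/12}$.
- For $j>\gamma q$, each term is at most $a^{-\beta\gamma q}e^{O(qz+N)}$. Since $z=o(\log m)$ and $N=O(cq\log m)$, this is at most $e^{-q}$ for small $c$.

Hence $\sum_j\eta_jw_j=O(q^{-2}\log m)=o(1/a)$. □

*Proof (of Theorem 1).* By Lemma 4 and Chebyshev's inequality, whp $W\ge\mathbb EW/2$. By Lemma 3, the expected number of partitions counted by $W$ for which the conclusion of that lemma fails is $o(\mathbb EW)$. By Markov's inequality, whp the conclusion holds for some $\mathbf X$. Add this ballast to $P^*$ and $Q^*$ to obtain $P$ and $Q$. Lemma 2(c) gives length at least $2^N\ge g(m)$. □

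### 2.4 A Matching Upper Bound

**Theorem 2** *For fixed $k\ge1$ and $2\le n\le m$, whp every rational path has length at most $2^{6s}$, where $s=\lceil\sqrt{m\log_2n}\rceil$.*

*Proof.* Consider a rational path of length $2^s$ from an allocation $P$. Call a pair $(i,r)$ *new* if $r\notin P_i$. An allocation is determined by $P$ and the new pairs it contains, so at least $s$ new pairs occur on the path.

Take the $s$ deals at which the first $s$ new pairs $(i_1,r_1),\dots,(i_s,r_s)$ first appear. They are specified by $P$, this list, and a subset of the list for each deal. There are at most $n^m(mn)^s2^{s^2}\le2^{3s^2}$ specifications.

The gain of the $t$-th deal contains $c_{i_t,\{r_t\}}$ with coefficient 1, and the earlier gains do not involve this variable. So all $s$ gains lie in $(0,2^{-4s}]$ with probability at most $2^{-4s^2}$. Whp, therefore, every rational path of length $2^s$ gains more than $2^{-4s}$. The result follows since whp $|\sigma_u|\le(m+1)^k\log m$ everywhere. □

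## 3. Lower Bounds on Path Length – Five Agents

**Theorem 3** *For fixed $k\ge3$ and $5\le n\le m$, whp some IR deal is realised by exactly one rational path, and this path has length $m^{\Omega(\log m/\log\log m)}$.*

We first outline the proof. With only five agents, some agent must pass through far more bundles than it has coefficients to adjust. Agents $A_1$ and $A_2$ will hold a counter whose bits are blocks of resources. The blocks of higher digits are almost invisible to both agents while a lower digit changes. Within one digit the random fluctuations remain, but they take few values. They are absorbed by $A_3$, which carries every resource between $A_1$ and $A_2$ and records its progress with tags borrowed from $A_4$. Agent $A_5$ holds whatever is left.

**Lemma 5** *Let $Z_1,\dots,Z_d$ be independent centred Gaussian processes indexed by the $q$-subsets of a pool of $\mu$ elements. Suppose that all variances are 1 and that $0\le\operatorname{Cov}(Z_t(X),Z_t(X'))\le|X\cap X'|/q$. Let $y\in\mathbb R^d$ have Euclidean norm at most 1, and let $\varepsilon\le1/(10d)$ and $q\ge d\log(1/\varepsilon)$. With probability $1-O(q^2/\mu)$, some $X$ has $|Z_t(X)-y_t|\le\varepsilon$ for all $t$.*

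*Proof.* The target box lies in the ball of radius 2, so a given $X$ succeeds with probability $p\ge(\varepsilon/10)^d\ge\varepsilon^{2d}$. Disjoint sets succeed independently.

Two sets with overlap $j\ge1$ both succeed with probability at most $e^{4j}p^2$. For $j\le q/2$ this follows from Lemma 1, with $\|K\|_F^2\le j$ and $\psi=2$. For $j>q/2$ it follows from $1/p\le e^{2q}$. The proportion of pairs with overlap $j$ is at most $(q^2/\mu)^j$. Now apply Chebyshev's inequality. □

*Proof (of Theorem 3).* Put
$$\alpha=\tfrac1{50k},\quad\varepsilon=e^{-\log^3m},\quad\theta=e^{-2\log^2m},\quad\Lambda=m^{1/25},\quad G=2\lceil(\log m)^{2k+4}\rceil,$$
$$s=\lfloor\tfrac\alpha4\log_2m\rfloor,\quad b=2^s,\quad h=\Big\lfloor\frac{\alpha\log m}{4\log G}\Big\rfloor.$$
Then $b^h=\exp(\Theta(\log^2m/\log\log m))$. Call a quantity *negligible* if its absolute value is at most $m^{O(1)}\varepsilon$.

Split $\mathcal R$ into $hs+5$ pools of size at least $m/\log^2m$. One supplies the probes and tags defined below, four supply ballast, and each of the others supplies one block. The failure probabilities in our applications of Lemma 5 will sum to $o(1)$.

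**Blocks.** Level 0 consists of $h$ singleton blocks, the *probes* $p_1,\dots,p_h$. For $1\le\ell\le h$, level $\ell$ consists of $s$ blocks of $G^\ell$ resources each. There are fewer than $\log^2m-1$ blocks, containing at most $m^{\alpha/3}$ resources. Order each block arbitrarily. A *segment* is an initial or final part of a block, possibly empty.

Let $g_i(S)=\sum_{T\subseteq S,|T|=k}c_{i,T}$. We choose the blocks in order of level. For a new block $V$ of level $\ell\ge1$ we require
$$|g_i(S\cup V)-g_i(S)|\le m\varepsilon\qquad(i=1,2)\tag{6}$$
whenever $S$ consists of some earlier blocks and a segment of one further block of level below $\ell$.

For $0\le t<k$, let $\phi_t(S)$ be the indicator vector of the $t$-subsets of $S$. Group those subsets by which of the whole blocks they meet. This writes $\phi_t(S)$ as a sum of vectors, each determined by the segment and at most $k-1$ blocks. There are at most $G^{\ell-1}\log^2m$ segments to consider, so the vectors $\phi_t(S)$ span a space of dimension at most $G^{\ell-1}(\log m)^{2k}$.

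Let $q=G^\ell$. For each $i$, each $t$ and each $\phi$ in an orthonormal basis of that space, consider the process
$$V\mapsto\binom q{k-t}^{-1/2}\sum_T\phi_T\sum_{U\subseteq V,\ |U|=k-t}c_{i,T\cup U}$$
on the $q$-subsets of a fresh pool. These processes are independent of each other and of earlier choices. Their number $d$ satisfies $d\log(1/\varepsilon)\le q$. Lemma 5 with $y=0$ gives a $V$ at which all are at most $\varepsilon$ in absolute value. Then (6) follows by Cauchy–Schwarz.

Deleting blocks from the latest to the earliest now gives:

(I) *If $S$ is a union of blocks and one segment of level $\ell\ge0$, deleting its blocks of level above $\ell$ changes $g_1(S)$ and $g_2(S)$ negligibly.*

**The run.** We call $A_1$ and $A_2$ the *registers*. Let $\mathrm{dig}_\ell(S)$ be the $s$-bit number that records which blocks of level $\ell$ have their first element in $S$. Let $\mathrm{val}(S)=\sum_{\ell=1}^hb^{\ell-1}\mathrm{dig}_\ell(S)$. The counter is the value of $A_1$'s holding. Initially $A_2$ holds all blocks.

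*Routine* $(\ell,\xi)$ is used when digit $\ell$ equals $\xi$ and all lower digits are zero. It is a fixed list of *transfers* of single resources between the registers. It sends $p_\ell$ to $A_1$ and back. It then changes digit $\ell$ to $\xi+1\bmod b$, moving the blocks concerned one at a time and each in order.

An increment of the counter starts with a routine of level 1, and proceeds to the next level whenever $\xi=b-1$. The *run* performs $b^h-1$ increments.

Each transfer $e$ of each routine used has two private *tags* $e^-,e^+$. Tags are kept by $A_4$ when $A_3$ does not hold them. If $e$ transfers $v$ and is followed by $e'$, then $A_3$ carries it out by the $O$-contracts
$$\{e^-\}\to\{e^-,v\}\to\{e^-,e^+,v\}\to\{e^+,v\}\to\{e^+\}\to\{e^+,e'^-\}\to\{e'^-\}.\tag{7}$$
The run starts at a holding $\{e^-\}$ and ends at a holding $\{e^+\}$. The tokens are the block elements and the tags, at most $m^\alpha$ in all.

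Call the holdings of $A_3$ on the run *listed*. The first six holdings in (7) belong to the routine of $e$. Number all listed holdings by level, then routine, then position in the routine. Let $\tau(C)\in(0,1/2)$ be the number of $C$ divided by $m$.

**Target utilities.** Let $\chi$ be additive, equal to 1 on probes, and alternately $+1$ and $-1$ along every other block. It vanishes on whole blocks of positive level. On sets of block elements define
$$f_1(S)=g_1(S)+\Lambda\chi(S)+\theta\,\mathrm{val}(S)+\sum_{\ell:\,p_\ell\in S}\mathrm{dig}_\ell(S),\qquad f_2(S)=g_2(S).$$
Both $|f_1-\Lambda\chi|$ and $|f_2|$ are at most $\Lambda/100$. On sets of tags define
$$f_4(S)=\sum_{T}c_{4,T}\prod_{x\in T}(\mathbf 1[x\in S]-1),$$
summed over the $k$-sets $T$ of tags. This vanishes when at most two tags are missing.

A listed holding $C$ of routine $(\ell,\xi)$ determines where all block elements of level at most $\ell$ are on the run. Let $S_1(C),S_2(C)$ be the resulting holdings of the registers when the higher digits are zero. Put
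$$f_3(C)=\theta\big((\xi+1)b^{\ell-1}+\tau(C)\big)-f_1(S_1(C))-f_2(S_2(C)),$$
so that $|f_3(C)|\le2\Lambda$.

The unlisted subsets of listed holdings are $\emptyset$, the sets $\{v\}$ and the sets $\{e^-,e^+\}$. Put $f_3(\emptyset)=-\Lambda^2$ and $f_3(\{v\})=-2\Lambda^2$. Choose $f_3(\{e^-,e^+\})$ so that $\hat f_3(T)=c_{3,T}$ for $T=\{e^-,e^+,v\}$. This value is $-\Lambda^2+O(\Lambda)$.

**Ballast.** Let $\mathcal K_i$ be the domain of $f_i$, which is closed under taking subsets, and put $\mathcal K_i=\{\emptyset\}$ for $i\ge5$. For $i\le4$ and $T\in\mathcal K_i$, the coefficient $\hat f_i(T)$ equals $c_{i,T}$ if $|T|=k$, vanishes if $|T|>k$, and is at most $\Lambda^3$ in absolute value otherwise.

For each $i\le4$, apply Lemma 5 with $q=\lfloor m^{1/3}\rfloor$ to the normalised processes $Z_{i,T}(X)-c_{i,T}$, where $T\in\mathcal K_i$ and $1\le|T|<k$. The targets are the correspondingly normalised values $\hat f_i(T)-c_{i,T}$. There are $d\le m^{1/50}$ processes, each of variance at least $q$ before normalisation. So the target vector has norm at most $2\Lambda^3\sqrt{d/q}\le1$.

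By (1), we obtain ballast $X_i$ such that $u_i(X_i\cup S)-f_i(S)$ is constant on $\mathcal K_i$, up to negligible error. Give all unused resources to $A_5$. Let $P$ and $Q$ be the first and last allocations of the run.

**The run is rational.** Suppose that $A_3$ holds $C$ during routine $(\ell,\xi)$, and that the digits above $\ell$ contribute $H$ to the counter. By (I), the welfare is, up to a fixed constant and negligible error,
$$\theta\big(H+(\xi+1)b^{\ell-1}+\tau(C)\big).$$
Here $H+(\xi+1)b^{\ell-1}$ is the value that the counter will have after the current increment. Within an increment it is constant and $\tau$ increases. Between increments it rises by 1. So each deal gains at least $\theta/(2m)$, and $\sigma_u(Q)-\sigma_u(P)\le w:=2\theta b^h$.

**Uniqueness.** Every deal on a rational path from $P$ to $Q$ has gain in $(0,w]$.

The forward steps (7) branch only after a carry. There $A_3$ may begin a routine $(\ell,\xi')$ although digit $\ell$ is $\xi\ne\xi'$. Follow such a *false start* until $A_3$ holds $\{e^+,p_\ell\}$, where $e$ is its first transfer. Call the allocations on the run and on its false starts *regular*. There are at most $b^hm^2$ of them.

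Call an $O$-contract from a regular allocation *stray* if the receiver $A_i$ obtains a resource $r$ with $\{r\}\notin\mathcal K_i$, or if $A_3$ obtains a token set outside $\mathcal K_3$. In the first case the gain contains $c_{i,\{r\}}$ with coefficient 1. In the second it contains, with coefficient 1, some $c_{3,T}$ for a token set $T\notin\mathcal K_3$ of size at most 3. (If $A_3$ held $\{e^-,e^+,v\}$ and receives $r$, take $T=\{e^-,e^+,r\}$.)

The construction has examined only two kinds of coefficient: those of the registers on $k$-sets, and the $c_{i,T\cup U}$ with $\emptyset\ne T\in\mathcal K_i$ and $U$ in the ballast pool of $A_i$. Given these, the coefficient just identified is still an independent standard Gaussian. So the probability that some stray contract has gain in $(0,w]$ is at most $b^hm^4w=o(1)$.

The gain of every other $O$-contract is given, up to negligible error, by the $f_i$. There are four cases.

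1. A direct transfer between the registers changes the welfare by at least $\Lambda/2$ in absolute value, because of $\chi$. So does a step along or against (7) in which $A_3$ releases $v$ to the wrong register.
2. A deal that leaves $A_3$ with an unlisted member of $\mathcal K_3$ loses at least $\Lambda^2/2$.
3. A backward step of (7) has negative gain. For a tag, the gain depends only on the two holdings of $A_3$, and the forward step occurs on the run. For a block element, the step reverses either a step of the run or the taking of $p_\ell$ in a false start. By (I), the latter has the same gain as on the run.
4. A forward step of (7) leads to a regular allocation, unless it delivers $p_\ell$ to $A_1$ at the end of a false start. By (I), the gain then differs from that on the run by $\xi-\xi'$, so it lies outside $(0,w]$.

A rational path from $P$ to $Q$ therefore takes only forward steps and cannot leave a false start. It must be the run, whose length is at least $b^h-1$. □

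The last part of the proof also covers intermediate numbers of agents.

**Corollary 1** *For fixed $k\ge3$ and $11\le n\le m$, whp $L^{\max}\ge2^N$, where $N=\lfloor\min\{(n-1)/5,\ m^{1/5}\}\rfloor$.*

*Proof.* Take the system of Lemma 2 and put $\lambda=2^{-16N}m^{-3}$. Give each of its agents a separate pool of size at least $m/(6N)$. Apply Lemma 5 as in the ballast step above, with $q=\lceil m^{1/4}\rceil$ and $\varepsilon=\lambda/(10m^k)$. Whp this brings every $Z_{i,T}$ with $T\subseteq D_i$ and $1\le|T|\le2$ within $\lambda/10$ of $\lambda\hat f_i(T)$. Give the unused resources to $A_{5N+1}$.

There are at most $2^{8N}$ states, so the deal corresponding to $\langle P^*,Q^*\rangle$ gains at most $w=2^{8N+1}\lambda$. A contract that gives an agent an ineligible resource or a third token involves an unexamined coefficient. Since $2^{8N}m^2w=o(1)$, whp no such contract from a reachable state has gain in $(0,w]$. All other gains have the same sign as in the token system, and Lemma 2(c) applies. □

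## 4. Related Work

For additive utilities, a realisable reallocation needs at most $m$ rational $O$-contracts (Endriss & Maudet, 2005). Dunne (2005) gave exponential bounds for designed utilities. The table compares these with our results, which hold whp for $n\le m$.

| Utilities | Agents | $L^{\max}$ |
|---|---|---|
| additive | any number | at most $m$ |
| unrestricted, worst case | $n\ge2$ | $\Omega(2^m)$ |
| random, $k\ge3$ | $n\ge5$ | $m^{\Omega(\log m/\log\log m)}$ |
| random, $k\ge3$ | $n\ge11$ | $2^{\Omega(\min\{n,\,m^{1/5}\})}$ |
| random, $k=3$ | $n\ge m^{1/2+\delta}$, $\delta\le1/10$ | at least $\exp(m^{1/2-\delta})$ |
| random, $k\ge4$ | $n\ge\sqrt{m\log m}$ | $\exp(\Theta(\sqrt{m\log m}))$ |

Rational negotiation is a form of local search. For single flips in Max-Cut with random weights, all improving paths are whp of quasi-polynomial length on arbitrary graphs (Etscheid & Röglin, 2017; Chen et al., 2020). On complete graphs they are of polynomial length (Angel et al., 2017; Bibak et al., 2021). Theorem 2 is a simple case of the union-bound method of those papers. When every configuration has an independent value, increasing paths are the subject of accessibility percolation (Berestycki et al., 2014; Martinsson, 2015; Schmiegelt & Krug, 2019).

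The closest work is that of Michel and Scott (2024). They show that flipping up to three vertices at a time can take $2^{\Omega(\sqrt m)}$ steps on a specially designed sparse graph with $m$ vertices and random weights. They use random subset sums (Lueker, 1998) to set gains to exponential precision, and our ballast uses the same idea. Their long executions begin at a random cut, which is stronger than our choice of starting point, but a suitable pivot rule avoids them. In our model no part of the instance is designed, all coefficients are present, and each deal moves one resource. In Theorem 1 no choice of deals helps. Our results do not settle their open questions about Max-Cut.

The gear train uses the four-phase handshake of asynchronous circuits. It is related to the Max-Cut constructions of Monien and Tscheuschner (2010) and Michel and Scott (2024), with the added requirement that no agent hold three tokens. Lemma 5 is a second-moment argument in the tradition of Karmarkar et al. (1986). Lemmas 3 and 4 are combined as in the planting method (Achlioptas & Coja-Oghlan, 2008).

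## 5. Conclusions and Further Work

Long rational paths occur in almost all Gaussian $k$-additive settings with $k\ge3$ and $5\le n\le m$. For $k\ge4$ and $\sqrt{m\log m}\le n\le m$, three quantities are all whp $\exp(\Theta(\sqrt{m\log m}))$: the length of the longest rational path, Dunne's measure $L^{\max}$, and the number of deals that the best protocol needs in order to terminate from the worst initial allocation.

Two limitations should be noted. The initial allocations are chosen after the utilities are drawn, and we make no claim about a uniformly random start. The paths also have very small gains. If every deal must gain at least $m^{-O(1)}$, then whp all paths have polynomial length.

Several questions remain. We do not know whether three or four agents suffice in Theorem 3. For five agents there is a wide gap between Theorems 2 and 3, and we have not shown that any initial allocation forces slow termination. Finally, our lower bounds need the ballast to influence pair coefficients, so they say nothing about $k=2$.
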